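# The price of correlation in sparse regression: Minimax bounds under orthogonality conditions and an application to out-of-sample prediction

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C52, C55

**Keywords:** Compatibility constant; Minimax lower bound; Ordered-weighted LASSO; Best subset selection

**Abstract.** The oracle inequality of Sun (2025) for the ordered-weighted LASSO has leading term $r/\phi^2$, where $r=S\log K/N$ and $\phi$ is a lower bound on the compatibility constant. It requires only that the errors be orthogonal to the regressors and that each variable be sub-Gaussian. We study how far any estimator can improve on it when $K\ge N$, $S^2\log K=o(N)$, $\phi\le 1/2$, and compatibility holds on all sets of size at most $S$. If independence across observations is imposed one regressor at a time, the minimax in-sample prediction error has order $\min\{1,r/\phi^2\}$. If the observations are i.i.d., it is $\min\{1,r+r^2/\phi^2\}$ up to powers of $\log(1/r)$, and its exact order is $r\log(1/\phi)$ once $\phi^2$ exceeds $r$ by such a power. If the errors also have conditional mean zero, the exact order is $r\log(1/\max\{\phi,r\})$. In none of these cases can an estimator attain the correlation-free rate $r$ as $\phi\to0$.

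## 1. Introduction

Regressions with many highly correlated predictors are common in economics and finance. The standard guarantees for the LASSO deteriorate in this setting, because they divide by the square of a compatibility constant (Bühlmann and van de Geer, 2011). Sun (2025) advocates the ordered-weighted LASSO (OWL) of Figueiredo and Nowak (2016) as a correlation-robust alternative. That paper derives an oracle inequality under weak distributional assumptions: each variable is sub-Gaussian on its own, and the error need only be orthogonal to each regressor. The inequality still contains the compatibility constant, which raises the question of whether a better estimator could remove it.

With Gaussian errors independent of the design, the answer is yes. Best subset selection then has in-sample prediction error of order at most $S\log K/N$ on every design (Raskutti et al., 2011). Prediction lower bounds in that model that grow with collinearity therefore restrict the estimator. They concern the LASSO (Bellec, 2018; van de Geer, 2018), separable penalties (Zhang et al., 2017), or polynomial-time methods with sparse output, under a complexity assumption (Zhang et al., 2014). Pathak and Ma (2024) study how conditioning affects coefficient estimation in the same model.

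Less is known when the errors are merely orthogonal to the regressors. Kuchibhotla et al. (2018) give model-free upper bounds for least squares on subsets, in terms of an inverse sparse eigenvalue. Shamir (2015) shows that linear predictors can fail out of sample if the design is unrestricted. Mourtada et al. (2021) discuss the role of high-leverage observations and construct nonlinear remedies. These results do not give the minimax rate as a function of the compatibility constant.

This paper shows that under the assumptions of Sun (2025), with $K\ge N$, every estimator must pay for correlation, even in sample and with unlimited computation. The price depends on the form of the orthogonality condition. Under the condition as printed, the factor $1/\phi^2$ is optimal whenever $\phi^2\ge r$. With i.i.d. observations it falls to $\log(1/\phi)$, and no further, over nearly all of that range. For smaller $\phi$ a second-order term $r^2/\phi^2$ takes over, which we determine up to logarithms. To our knowledge, these are the first lower bounds on in-sample sparse prediction error that grow as compatibility weakens and hold for all estimators.

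Section 2 sets out the model and the bounds. Section 3 turns to out-of-sample prediction, and Section 4 concludes. The appendices contain the assumptions and proofs.

## 2. Method

### 2.1. Baseline model

Consider
$$y=Xb^0+\epsilon, \tag{1}$$
where $X$ is $N\times K$, with rows $x_i'$ and columns $X^{(j)}$, and $b^0$ has at most $S$ nonzero entries. Write
$$\|v\|_N^2=\frac{\|Xv\|_2^2}{N},\qquad \tau=\frac{\log K}{N},\qquad r=S\tau,\qquad L=\log\frac1\tau .$$

The OWL estimator penalizes the $j$th largest absolute coefficient with weight $\lambda_1+\lambda_2(K-j)$. For $\lambda_1/N$ equal to a large multiple of $\sqrt\tau$, Theorem 2.1 of Sun (2025) states that, with probability tending to one,
$$\|\hat b-b^0\|_N^2+\frac{\lambda_1}{N}\|\hat b-b^0\|_1\le \frac{Cr}{\phi_0^2}+\frac{2\lambda_2(K-1)}{N}\|b^0\|_1, \tag{2}$$
where $\phi_0$ is the compatibility constant of $X$. For $\lambda_2=0$ this is the classical LASSO inequality.

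We distinguish three orthogonality conditions, each stronger than the one before.

- **(O1)** For each $j$, the products $\epsilon_iX_{ij}$, $i=1,\dots,N$, are i.i.d. with mean zero.
- **(O2)** The pairs $(x_i,\epsilon_i)$ are i.i.d. and $\mathrm E(\epsilon_ix_i)=0$.
- **(O3)** The pairs $(x_i,\epsilon_i)$ are i.i.d. and $\mathrm E(\epsilon_i\mid x_i)=0$.

Condition (O1) is what Assumption 1 of Sun (2025) states, and the proof of (2) uses no more. Condition (O2) is its random-sampling version, in which $b^0$ is a linear projection coefficient. Condition (O3) is correct specification with heteroskedasticity.

By a *model* we mean a sequence, indexed by $N$, of vectors $b^0$ and laws of $(X,\epsilon)$ that satisfies Assumptions 1–3 of Appendix B. In brief:

- every entry of $X$ and $\epsilon$ is sub-Gaussian;
- $K\ge N$ and $S^2\tau\to0$;
- $\phi_0\ge\phi$ with probability tending to one, for a given sequence $\phi\in(0,1/2]$, where $\phi_0$ is taken over all sets of size at most $S$.

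As in Sun (2025), the size of the nonzero coefficients is unrestricted.

### 2.2. Statistical properties

The three rates are
$$\psi_1=\min\Big\{1,\frac r{\phi^2}\Big\},\qquad \psi_2(A)=\min\Big\{1,\ \psi_3+A\frac{r^2L^2}{\phi^2}\Big\},\qquad \psi_3=r\log\frac1{\max\{\phi,r\}} .$$
Put $A_-=1/\log(S+1)$ and $A_+=\min\{S,L^2\}$. An estimator is any measurable function of $(X,y)$, and it may use $S$ and $\phi$.

**Theorem 2.1** (*Lower bounds*). *Fix sequences $K,S,\phi$ as in Assumptions 2 and 3. Let $\psi$ be $\psi_1$ under (O1), $\psi_2(A_-)$ under (O2), and $\psi_3$ under (O3). There is an absolute constant $c>0$ with the following property. For each condition and every estimator $\hat b$, there is a model satisfying that condition in which, for all large $N$, with probability at least $1/2$,*
$$\|\hat b-b^0\|_N^2\ge c\,\psi\qquad\text{and}\qquad\|\hat b-b^0\|_1\ge c\,\frac{\sqrt{S\psi}}{\phi}. \tag{3}$$
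*Under (O1), the model can be chosen so that $(\epsilon,X^{(j)})\sim\mathcal N(0,I_{2N})$ for every $j$.*

*Proof.* See Appendix C.

**Theorem 2.2** (*Upper bounds*). *Let Assumptions 1–3 hold, and let $\tilde b$ minimize $\|y-Xb\|_2$ over vectors with at most $S$ nonzero entries. Let $\psi$ be $\psi_1$ under (O1), $\psi_2(A_+)$ under (O2), and $\psi_3$ under (O3). Then*
$$\|\tilde b-b^0\|_N^2=O_P(\psi),\qquad \|\tilde b-b^0\|_1=O_P\big(\sqrt{S\psi}/\phi\big).$$

*Proof.* See Appendix D.

Under (O1) and (O3) the bounds agree in order for every $\phi$. In particular, under (O1) with $\phi^2\ge r$, no estimator can reduce either term on the left of (2) below order $r/\phi^2$.

Under (O2) the bounds agree in order when $S$ is bounded. They also agree when $\phi^2\ge rL^4$, where the rate is $r\log(1/\phi)$. In the remaining cases the prediction rates differ by a factor of at most $A_+/A_-\le L^3$, and we have not closed this gap.

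The OWL estimator, tuned as in (2), does not achieve the improvements available under (O2) and (O3). The obstacle applies to every estimator that is accurate at $b^0=0$ under (O1).

**Corollary 2.3** (*Cost of accuracy at zero*). *Fix $K,S,\phi$ as in Assumptions 2 and 3, with $S\ge2$. Suppose that $\|\hat b\|_N^2=o_P(\psi_1)$ in every (O1) model with $b^0=0$. Then there is a model with i.i.d. Gaussian rows, and i.i.d. Gaussian errors independent of $X$, in which $\|\hat b-b^0\|_N^2\ge c\psi_1$ with probability tending to one.*

*Proof.* See Appendix C.

At $b^0=0$, OWL returns zero whenever $2\|X'\epsilon\|_\infty<\lambda_1$. With the tuning in (2) this event has probability tending to one, so the corollary applies. For example, at $\phi^2=r$ this estimator is inconsistent in a Gaussian model. Best subset selection has error $O_P(rL^4)=o_P(1)$ there and in every other (O2) model.

## 3. Application to out-of-sample prediction

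Sun (2025) judges estimators by their out-of-sample performance. Under (O2), let $\Sigma=\mathrm E(x_ix_i')$ and $\|v\|_\Sigma^2=v'\Sigma v$. Then $\|\hat b-b^0\|_\Sigma^2$ is the excess mean squared error of the linear forecast $x'\hat b$ on a fresh observation. Define
$$\psi_{\rm out}(A)=\psi_2(A)\Big(1+A\frac{rL}{\phi^2}\Big).$$

**Theorem 3.1** (*Linear forecasts*). *Under Assumptions 1–3 and (O2), $\|\tilde b-b^0\|_\Sigma^2=O_P(\psi_{\rm out}(A_+))$. Conversely, for every estimator $\hat b$ there is an (O2) model in which $\|\hat b-b^0\|_\Sigma^2\ge c\,\psi_{\rm out}(A_-)$ with probability at least $1/2$ for all large $N$.*

*Proof.* See Appendices C and D.

Table 1 collects the results. When $\phi^2=r^\alpha$ with $3/2\le\alpha<2$, the fitted values can be estimated consistently in every (O2) model. Yet no linear forecast is consistent in all of these models.

**Table 1.** Minimax prediction error when $\phi^2=r^\alpha$.

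| Condition and loss | $0<\alpha\le1$ | $1\le\alpha\le2$ | Consistency is possible |
|---|---|---|---|
| (O1), in sample | $r^{1-\alpha}$ | $1$ | iff $\alpha<1$ |
| (O2), out of sample | $r$ | $r^{3-2\alpha}$ | iff $\alpha<3/2$ |
| (O2), in sample | $r$ | $r^{2-\alpha}$ | iff $\alpha<2$ |
| (O3), in sample | $r$ | $r$ | for all $\alpha$ |

*Note:* $\alpha>0$ is fixed and Assumptions 1–3 hold. Powers of $L$ are omitted from the rates.

## 4. Conclusion

When each variable is only marginally sub-Gaussian and the errors are not independent of the design, no sparse regression estimator has a worst-case prediction error free of the compatibility constant. The leading term of the OWL oracle inequality is optimal under (O1) for $\phi^2\ge r$. Under random sampling it can be improved substantially, to the rates found here.

Two questions remain. One is the exact logarithmic factor under (O2) when $S\to\infty$ and $\phi^2<rL^4$. The other concerns implementation, since our upper bounds use exhaustive search and knowledge of $S$. The results of Zhang et al. (2014) suggest that a fast algorithm would need further assumptions on the design.

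## Appendix A. Interpretation of the three examples

In each example the regressors have variances of order one and share a common factor. A small $\phi$ thus reflects correlation, and not a change of scale.

Under (O1), the error contains a random sparse combination $Xu$ of the regressors. The data identify at most $b^0+u$. Any given regressor is so unlikely to enter $u$ that a small change in the joint law makes each one exactly independent of the error.

Under (O3), the regressors differ from one another only on a small fraction $q$ of the sample. A marginal sub-Gaussian bound allows the error variance there to be of order $\log(1/q)$.

Under (O2), the error is correlated with small differences between regressors on half of the sample. Rare observations with high leverage restore orthogonality in the population, but they are too few to locate $b^0$. The use of rare observations is related to Shamir (2015).

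## Appendix B. Notations and assumptions

Limits are taken as $N\to\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathbf 1_T$ for the indicator vector of a set $T$ and $\mathbf 1$ for the vector of ones. A *sign* is a variable taking values $\pm1$, uniformly unless stated otherwise.

**Assumption 1** (*Tails*). For all $i,j$, $\mathrm E\exp(X_{ij}^2/9)\le2$ and $\mathrm E\exp(\epsilon_i^2/9)\le2$.

**Assumption 2** (*Sparsity*). $K\ge N$, $S\ge1$, $S^2\tau\to0$, and $b^0$ has at most $S$ nonzero entries.

**Assumption 3** (*Compatibility*). $\mathbb P(\phi_0\ge\phi)\to1$, where $\phi\in(0,1/2]$ and
$$\phi_0^2=\min_{1\le|s|\le S}\ \inf_{v\ne0:\ \|v_{s^c}\|_1\le3\|v_s\|_1}\frac{S\|v\|_N^2}{\|v_s\|_1^2}.$$

The number 9 only fixes the units. The definition printed in Sun (2025) takes the minimum over all $|s|<K$. That minimum is zero whenever $K>N$, so we use sets of size at most $S$.

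For large $N$, Assumption 2 gives
$$S\le\sqrt K,\qquad r\le\sqrt\tau,\qquad \log(S+1)\le L,\qquad L/2\le\log(1/r)\le L\le\log K. \tag{B.1}$$
If $v$ is $2S$-sparse, taking $s$ to index its $S$ largest absolute entries gives
$$\|v\|_1\le 2\sqrt S\,\|v\|_N/\phi_0. \tag{B.2}$$

## Appendix C. Proofs of the lower bounds

### C.1. Three tools

Each construction is a family of laws $\mathbb P_T$, indexed by sets $T$ of size $S$, with $b^0=a\mathbf 1_T$. Draw $T$ uniformly. Call the family *hard* if every data-dependent set $\hat T$ of size $S$ satisfies
$$\mathbb P(|\hat T\cap T|>S/2)\le 1/10+o(1).$$

**Lemma C.1.** *Suppose that the family is hard and $\min_T\mathbb P_T(\phi_0\ge\phi)\to1$. For every estimator and all large $N$, there is a $T$ such that, with $\mathbb P_T$-probability at least $1/2$,*
$$\|\hat b-b^0\|_N^2\ge\frac{a^2\phi^2S}{16},\qquad\|\hat b-b^0\|_1\ge\frac{aS}2,\qquad\|\hat b-b^0\|_2^2\ge\frac{a^2S}4 .$$

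*Proof.* If $|T'\cap T|\le S/2$, then $v=a(\mathbf 1_{T'}-\mathbf 1_T)$ has $\|v\|_1\ge aS$ and $\|v\|_2\ge a\sqrt S$. On $\{\phi_0\ge\phi\}$, (B.2) also gives $\|v\|_N\ge a\phi\sqrt S/2$.

For each of the three seminorms, choose $\hat T$ so that $a\mathbf 1_{\hat T}$ is nearest to $\hat b$. If the corresponding inequality fails and $\phi_0\ge\phi$, the triangle inequality gives $|\hat T\cap T|>S/2$. Hence all three inequalities hold with probability at least $7/10-o(1)$, on average over $T$. □

To prove (3), it is therefore enough to construct a hard family of models with $a^2\phi^2S\ge c\psi$. The next lemma is a form of Fano's inequality (cf. Duchi and Wainwright, 2013).

**Lemma C.2.** *Suppose that the rows are i.i.d. under each $\mathbb P_T$. Suppose also that the law of one observed row has Kullback–Leibler divergence at most $r/50$ from a reference law that does not depend on $T$. Then the family is hard.*

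*Proof.* Let $p=\mathbb P(|\hat T\cap T|>S/2)$. If the data instead follow the reference law independently of $T$, this event has probability $p_0\le2^S(S/K)^{S/2}$. By (B.1), $p_0\le K^{-S/5}$ for large $N$. The data-processing inequality gives
$$p\,\frac S5\log K-\log2\le \frac{Nr}{50}=\frac{S\log K}{50}.\qquad\square$$

Finally, we use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). Let $G$ have $n$ rows and i.i.d. standard normal or sign entries, and let $\xi$ be a standard normal vector. For every bounded set $\mathcal B$,
$$\mathrm E\sup_{v\in\mathcal B}\big|\|Gv\|_2-\sqrt n\|v\|_2\big|\le C\,\mathrm E\sup_{v\in\mathcal B}|\xi'v| .$$
Suppose $G$ has at most $K+1$ columns, and take $\mathcal B=\{\|v\|_2=1,\ \|v\|_1\le5\sqrt S\}$. The right side is then at most $C\sqrt{S\log K}$. So if $S\log K/n\to0$, with probability tending to one,
$$\|Gv\|_2\ge\tfrac12\sqrt n\,\|v\|_2\quad\text{whenever }\|v\|_1\le5\sqrt S\|v\|_2. \tag{C.1}$$
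The vectors in Assumption 3 satisfy $\|v\|_1\le4\|v_s\|_1\le4\sqrt S\|v\|_2$. Thus, if $n$ of the rows of $X$ form the matrix $hG$, (C.1) implies
$$\phi_0\ge\tfrac h2\sqrt{n/N}. \tag{C.2}$$

### C.2. Theorem 2.1 under (O1)

**Design.** Let $\delta=2\phi$ and $X=\sqrt{1-\delta^2}\,f\mathbf 1'+\delta G$, where $f\in\mathbb R^N$ and $G$ have independent standard normal entries. The rows have covariance $\Sigma=(1-\delta^2)\mathbf 1\mathbf 1'+\delta^2I$.

For $v$ as in Assumption 3, the vector $w=(\sqrt{1-\delta^2}\,\mathbf 1'v,\ \delta v)$ satisfies $\|w\|_1\le5\sqrt S\|w\|_2$. Applying (C.1) to the matrix $(f,G)$ gives $\|v\|_N\ge\phi\|v\|_2$. Hence $\phi_0\ge\phi$ with probability tending to one.

Set
$$\rho=\tfrac1{10}\min\{\sqrt\tau,\ \delta/\sqrt S\},\qquad a=\rho/\delta^2 .$$
Then $a^2\phi^2S=S\rho^2/(4\delta^2)\ge\psi_1/1600$.

**An auxiliary family.** Given $T$, draw disjoint sets $U,V\subset T^c$, each of size $19S$, uniformly and independently of $X$. Put $u=a(\mathbf 1_U-\mathbf 1_V)$. Since $\mathbf 1'u=0$, we have $\Sigma u=\delta^2u$ and $u'\Sigma u=38S\rho^2/\delta^2\le0.38$. Define
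$$\epsilon=Xu+\sigma\eta,\qquad\sigma^2=1-u'\Sigma u,$$
where $\eta\sim\mathcal N(0,I_N)$ is independent of everything else. Call this law $\mathbb Q_T$.

The response is $y=aX(\mathbf 1_{T\cup U}-\mathbf 1_V)+\sigma\eta$. Given $(T\cup U,V)$ and the data, $T$ is therefore uniform among the $S$-subsets of a set of size $20S$. So $\mathrm E|\hat T\cap T|\le S/20$, and Markov's inequality shows that the family $(\mathbb Q_T)$ is hard. It remains to modify it so that (O1) holds exactly.

**Bounding the marginals.** Given $u$, the pair $(\epsilon,X^{(j)})$ consists of $N$ i.i.d. standard bivariate normal vectors with correlation $\rho\,\mathrm{sign}(u_j)$. Denote the three possible laws by $R_0,R_+,R_-$, and let $\Lambda_\pm=dR_\pm/dR_0$. A Gaussian integral gives
$$\mathrm E_{R_\pm}\Lambda_\pm^2=\big[(1-\rho^2)^{-1}(1-4\rho^2)^{-1/2}\big]^N\le e^{4N\rho^2}\le K^{1/25}.$$

Let $\mathcal G$ be the event that $\Lambda_{\mathrm{sign}(u_j)}(\epsilon,X^{(j)})\le K^{1/3}$ for all $j\in U\cup V$. By Markov's inequality and (B.1),
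$$\mathbb Q_T(\mathcal G^c)\le38S\,K^{1/25-2/3}\to0 .$$
Each $j$ lies in $U\cup V$ with probability at most $38S/(K-S)$. So for every $j$ and every Borel set $B$,
$$\mathbb Q_T\big(\mathcal G,\ (\epsilon,X^{(j)})\in B\big)\le(1+\gamma)R_0(B),\qquad\gamma=\frac{38S\,K^{1/3}}{K-S}\to0. \tag{C.3}$$

**Making the marginals exact.** Define the subprobability measure
$$\mu(\cdot)=\frac{\mathbb Q_T(\mathcal G,\ (\epsilon,X)\in\cdot)}{1+\gamma},$$
and let $\mu_j$ be its marginal on $(\epsilon,X^{(j)})$. By (C.3), each $\nu_j=R_0-\mu_j$ is a nonnegative measure. All the $\nu_j$ have the same $\epsilon$-marginal $\nu_0$, namely $\mathcal N(0,I_N)$ minus the $\epsilon$-marginal of $\mu$. Disintegrate $\nu_j=\nu_0(d\epsilon)\,k_j(\epsilon,dX^{(j)})$ and set
$$\mathbb P_T=\mu+\nu_0(d\epsilon)\prod_{j=1}^Kk_j(\epsilon,dX^{(j)}).$$

This is a probability law under which each pair $(\epsilon,X^{(j)})$ has law $\mu_j+\nu_j=R_0=\mathcal N(0,I_{2N})$. Thus Assumption 1 and (O1) hold.

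As laws of $(\epsilon,X)$, both $\mathbb P_T$ and $\mathbb Q_T$ are at least $\mu$, whose mass tends to one. Their total variation distance therefore tends to zero, uniformly in $T$. Hardness and Assumption 3 pass to $(\mathbb P_T)$, and Lemma C.1 applies. □

### C.3. Corollary 2.3

Repeat Section C.2 with $T=\emptyset$ and $|U|=|V|=\lfloor S/2\rfloor$. The bound on $\mathbb Q_T(\mathcal G^c)$ and (C.3) remain valid. We obtain an (O1) model with $b^0=0$ at total variation distance $o(1)$ from $\mathbb Q_\emptyset$. Hence $\|\hat b\|_N^2=o_P(\psi_1)$ under $\mathbb Q_\emptyset$.

By (B.2), $\|u\|_N\ge a\phi\sqrt S/4$ with probability tending to one. So $\|\hat b-u\|_N^2\ge c\psi_1$ with probability tending to one. By averaging, the same holds conditionally on some sequence of values of $u$. Given $u$, the data follow the Gaussian model $y=Xu+\sigma\eta$, whose coefficient vector $u$ is $S$-sparse. □

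### C.4. Theorem 2.1 under (O3)

In this section and the next, $f$ is a single sign and $g$ is a vector of $K$ independent signs. Each row has a random type. We reveal the type to the estimator, which can only help it.

Define $q,M,h,a>0$ by
$$q=\sqrt{\max\{\phi,r\}},\qquad M^2=\log\frac1q,\qquad h=\frac{3\phi}{\sqrt q},\qquad a^2\phi^2S=\frac{rM^2}{1800}=\frac{\psi_3}{3600}.$$
The rows are i.i.d., of two types.

- With probability $1-q$: $x=f\mathbf 1$ and $\epsilon=0$.
- With probability $q$: $x=hg$ and $y=MY$. Here $Y$ is obtained by rounding $Z=x'b^0/M$ at random to an adjacent odd integer, in such a way that $\mathrm E(Y\mid g)=Z$.

**Assumptions.** Condition (O3) holds by construction. We have $h\le3\phi^{3/4}<2$. The error is zero on the first type and at most $2M$ in absolute value on the second, so $\mathrm Ee^{\epsilon^2/9}\le1+qe^{M^2}=2$. This gives Assumption 1. Since $S\log K/(Nq)\le\sqrt r\to0$, (C.2) gives Assumption 3.

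**Hardness.** Rows of the first type have $y=aSf$, so their law does not depend on $T$. For the second type, take as reference the product of the marginal laws of $g$ and $Y$. Neither marginal depends on $T$. The divergence is $H(Y)-H(Y\mid g)$, where $H$ denotes entropy. Put $s^2=\mathrm EZ^2=r/(200q)$.

A sign with mean $z$ has entropy at least $\log2-z^2$, and this expression is negative for $|z|>1$. Hence $H(Y\mid g)\ge\log2-s^2$.

Next, $J=(|Y|-1)/2$ is a nonnegative integer with mean
$$m=\tfrac12\mathrm E(|Z|-1)_+\le\tfrac12\mathrm EZ^4\le\tfrac32s^4 .$$
The geometric law maximizes entropy for a given mean, so
$$H(J)\le\log(1+m)+m\log(1+1/m)\le2\sqrt m\le3s^2,$$
with $H(J)=0$ if $m=0$. Thus $H(Y)\le\log2+3s^2$.

The divergence per row is at most $4qs^2=r/50$. Lemmas C.2 and C.1 complete the proof. □

### C.5. Theorem 2.1 under (O2), and the lower bound in Theorem 3.1

Put $D=\log(S+1)$ and $\beta=r^2L^2/(D\phi^2)$.

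Suppose first that $\beta<\psi_3$. Then $\psi_2(A_-)\le2\psi_3$. Also $A_-rL/\phi^2=\beta/(rL)\le1$, because $\psi_3\le rL$. The family of Section C.4 satisfies (O2) and has $\Sigma\succeq9\phi^2I$. Both claims then follow from Lemma C.1.

Now suppose that $\beta\ge\psi_3$. Set
$$\delta=3\phi,\quad q=\frac r{100D},\quad M^2=\log\frac1q,\quad\theta=\frac1{\sqrt S}\min\Big\{\sqrt D,\frac\delta{2qM^2}\Big\},\quad a=\frac{2qM^2\theta}{\delta^2}.$$
Then $M^2\ge L/2$ and $\theta^2\le D/S\le\log2$. Moreover,
$$1\ge a^2\delta^2S=\min\Big\{1,\frac{4q^2M^4D}{\delta^2}\Big\}\ge c\min\{1,\beta\}\ge \frac c2\,\psi_2(A_-). \tag{C.4}$$
Let $z$ be a vector of independent signs with $\mathrm Ez=\theta\mathbf 1_T$, independent of $f$. The rows are i.i.d., of three types.

| Probability | $x$ | $\epsilon$ | $y$ |
|---|---|---|---|
| $1/2-q$ | $f\mathbf 1$ | $0$ | $aSf$ |
| $1/2$ | $\delta g$ | $-a\delta\,g'\mathbf 1_T$ | $0$ |
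| $q$ | $Mfz$ | $Mf$ | $Mf(1+a\,z'\mathbf 1_T)$ |

**Assumptions.** The choice of $a$ gives (O2), since
$$\mathrm E(\epsilon x)=\big(-\tfrac12a\delta^2+qM^2\theta\big)\mathbf 1_T=0 .$$
On the first two types, every regressor is at most $3/2$ in absolute value. On the second type, $\epsilon$ is a weighted sum of signs with variance at most one, by (C.4). Its even moments are at most the Gaussian ones, so the conditional mean of $e^{\epsilon^2/9}$ is at most $(1-2/9)^{-1/2}$. The third type contributes $qe^{M^2/9}=q^{8/9}\to0$ to each exponential moment. So Assumption 1 holds for large $N$. Applying (C.2) to the rows of the second type gives Assumption 3, because $3/(2\sqrt2)>1$.

**Hardness.** On the first two types, the law of $(x,y)$ does not depend on $T$. On the third, $(x,y)$ is a fixed function of $(f,z,z'\mathbf 1_T)$. As reference, let these three components be independent and uniform, the last on its $S+1$ possible values. The divergence is at most $S\theta^2+\log(S+1)\le2D$. Per row it is at most $2qD=r/50$, so Lemma C.2 applies.

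Lemma C.1 and (C.4) now give (3). Finally,
$$\Sigma\succeq\big(\tfrac12\delta^2+qM^2(1-\theta^2)\big)I\succeq c\,\phi^2\Big(1+A_-\frac{rL}{\phi^2}\Big)I .$$
Combined with the Euclidean bound in Lemma C.1, this gives $\|\hat b-b^0\|_\Sigma^2\ge c\,\psi_{\rm out}(A_-)$. □

## Appendix D. Proofs of the upper bounds

Divide $X$, $y$ and $\epsilon$ by 3, so that every entry $Z$ of $X$ or $\epsilon$ satisfies $\mathrm Ee^{Z^2}\le2$. This changes only constants. The vector $\Delta=\tilde b-b^0$ is $2S$-sparse. The definition of $\tilde b$ and (B.2) give, with probability tending to one,
$$\|\Delta\|_N^2\le\frac2N\epsilon'X\Delta,\qquad\|\Delta\|_1\le\frac{6\sqrt S}\phi\|\Delta\|_N. \tag{D.1}$$
The second inequality turns each prediction bound into the stated $\ell_1$ bound. The first implies $\|\Delta\|_N\le2\|\epsilon\|_2/\sqrt N=O_P(1)$.

Under (O1), the products $\epsilon_iX_{ij}$ are uniformly sub-exponential. Bernstein's inequality and a union bound give $\|X'\epsilon\|_\infty/N=O_P(\sqrt\tau)$, as in Sun (2025, Appendix C). Then (D.1) gives $\|\Delta\|_N^2=O_P(r/\phi^2)$, which settles this case.

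From now on assume (O2). Write $P$ for expectation over a generic row $(x,\epsilon)$, with coordinates $x_j$, and $P_N$ for the sample average.

### D.1. Truncation and a net

Let $M^2=2L$ and $\bar x_j=x_j1\{|x_j|\le M\}$. Then
$$\mathrm E\exp\{(x_j-\bar x_j)^2/2\}\le1+2e^{-M^2/2}=1+2\tau .$$
So $P(x_j-\bar x_j)^2\le4\tau$. By Chernoff's bound, $P_N(x_j-\bar x_j)^2\le8\tau$ except with probability $K^{-2}$. Similarly, for $Z=\epsilon$ or $Z=x_j$, we have $PZ^2\le1$, and $P_NZ^2\le1$ except with probability $(2/e)^N$.

All these bounds hold together with probability tending to one, and we work on that event. By Minkowski's inequality, for every $v$ and for $Q\in\{P,P_N\}$,
$$Q(x'v)^2\le\|v\|_1^2,\qquad Q(x'v-\bar x'v)^2\le8\tau\|v\|_1^2. \tag{D.2}$$

Let $\mathcal V$ be the set of $2S$-sparse vectors with $\|v\|_1=1$. It has a $\tau$-net $\mathcal V_0\subset\mathcal V$ in the $\ell_1$ norm with $|\mathcal V_0|\le K^{2S}(3/\tau)^{2S}\le K^{4S}$.

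### D.2. Comparing population and sample norms

For bounded regressors, bounds like the next one are known (Srebro et al., 2010; Rudelson and Zhou, 2013). Our proof uses Maurey's sampling argument in the manner of Schapire et al. (1998).

**Lemma D.1.** *With probability tending to one, every $2S$-sparse $v$ satisfies*
$$\|v\|_\Sigma^2\le C\|v\|_N^2+CA_+L\tau\|v\|_1^2 .$$

*Proof.* If $0\le F\le B$, then $\mathrm Ee^{-F/B}\le e^{-PF/(2B)}$. Hence, except with probability $e^{-d}$,
$$PF\le2P_NF+2Bd/N. \tag{D.3}$$
Apply this to $F=(\bar x'v)^2\le M^2$ for each $v\in\mathcal V_0$, with $d=5S\log K$. With probability tending to one,
$$P(\bar x'v)^2\le2P_N(\bar x'v)^2+20SL\tau\qquad\text{on }\mathcal V_0 .$$
By (D.2), we can remove the truncation and pass to $\mathcal V$. This proves the claim with $S$ in place of $A_+$.

It remains to prove it with $L^2$ in place of $A_+$. Let $t$ range over the $O(L)$ numbers $2^k\sqrt\tau\le M$, $k\ge0$, and put
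$$m_t=\lceil2M^2\log(2/\tau)/t^2\rceil\le CL^2/t^2 .$$
There are at most $K^{2m_t}$ averages $w$ of $m_t$ signed coordinate vectors. Apply (D.3) to $F=1\{|\bar x'w|>2t\}$ with $d=3m_t\log K$. Except with probability $O(L/K)$, for all $t$ and all such $w$,
$$P(|\bar x'w|>2t)\le2P_N(|\bar x'w|>2t)+6m_t\tau. \tag{D.4}$$

Given $v$ with $\|v\|_1=1$, form $w$ from $m_t$ independent draws. Each draw picks coordinate $j$ with probability $|v_j|$ and attaches the sign of $v_j$. For each fixed $x$, Hoeffding's inequality shows that $|\bar x'(w-v)|>t$ with probability at most $2e^{-m_tt^2/(2M^2)}\le\tau$. Averaging (D.4) over $w$ therefore gives
$$P(|\bar x'v|>3t)\le2P_N(|\bar x'v|>t)+9m_t\tau .$$
For $|z|\le M$ we have
$$z^2\le9\tau+36\sum_tt^21\{|z|>3t\},\qquad\sum_tt^21\{|z|>t\}\le\tfrac43z^2 .$$
These displays imply $P(\bar x'v)^2\le96P_N(\bar x'v)^2+CL^3\tau$. Use (D.2) to remove the truncation. □

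### D.3. A bound on the score

The next lemma replaces the bound $\|X'\epsilon\|_\infty\|v\|_1/N$ used to prove (2). The coefficient of $\|v\|_1$ falls from $\sqrt\tau$ to $\phi\sqrt\tau+\tau$. Put $\ell=\min\{\log(1/\phi),L\}$, so that $r\ell\le2\psi_3$ by (B.1).

**Lemma D.2.** *With probability tending to one, every $2S$-sparse $v$ satisfies*
$$P_N(\epsilon x'v)\le C\sqrt{r\ell}\,(\|v\|_N+\|v\|_\Sigma)+C(\phi\sqrt\tau+\tau)\|v\|_1 .$$

*Proof.* Let $B=2\sqrt\ell$ and $\epsilon^\circ=\epsilon1\{|\epsilon|\le B\}$. Since $P(\epsilon x)=0$,
$$P_N(\epsilon x'v)=(P_N-P)\big((\epsilon-\epsilon^\circ)x'v\big)+(P_N-P)(\epsilon^\circ x'v).$$

*First term.* Let $W=\pm(\epsilon-\epsilon^\circ)x_j$. Then $\mathrm Ee^{|W|}\le2$ and $\mathbb P(W\ne0)\le2e^{-4\ell}$. By the Cauchy–Schwarz inequality,
$$\mathrm E(W^2e^{|W|/4})\le C\,\mathrm E\big(e^{|W|/2}1\{W\neq0\}\big)\le Ce^{-2\ell}.$$
So $\mathrm Ee^{\theta(W-\mathrm EW)}\le\exp(C\theta^2e^{-2\ell})$ for $0<\theta\le1/4$. Except with probability $K^{-2}$,
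$$(P_N-P)W\le C\theta e^{-2\ell}+2\tau/\theta .$$
Take $\theta=\min\{1/4,e^\ell\sqrt\tau\}$. Since $e^{-\ell}=\max\{\phi,\tau\}$, the right side is at most $C(\phi\sqrt\tau+\tau)$. A union bound over the $2K$ choices of $W$ bounds the first term by $C(\phi\sqrt\tau+\tau)\|v\|_1$.

*Second term.* We use self-normalization, as in Bercu and Touati (2008). Fix $v\in\mathcal V_0$ and let $Z=\epsilon^\circ x'v$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$, valid for all real $z$, gives
$$\mathrm E\exp(\theta Z-\theta^2Z^2/2)\le\exp(\theta PZ+\theta^2PZ^2/2).$$
So for fixed $\theta>0$, except with probability $K^{-5S}$,
$$(P_N-P)Z\le\frac{\theta B^2}2\big(\|v\|_N^2+\|v\|_\Sigma^2\big)+\frac{5r}\theta .$$
Take a union bound over $\mathcal V_0$ and over $\theta=\sqrt r/(Bs)$, where $s$ ranges over the $O(L)$ numbers $2^k\tau\le4$, $k\ge0$. The failure probability is $O(LK^{-S})=o(1)$.

By (D.2), $\|v\|_N+\|v\|_\Sigma\le2$. Choose the smallest $s$ that is at least this sum. Then
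$$(P_N-P)Z\le6B\sqrt r\,s\le12B\sqrt r\,(\|v\|_N+\|v\|_\Sigma+\tau).$$
Passing from $\mathcal V_0$ to $\mathcal V$ changes the left side by at most $2\tau$ and each seminorm by at most $\tau$. Since $B\sqrt r\le2\sqrt{rL}\to0$, the lemma follows by homogeneity. □

### D.4. Theorem 2.2 under (O2), and the upper bound in Theorem 3.1

Lemma D.1 and (D.1) give
$$\|\Delta\|_\Sigma^2\le C\Big(1+A_+\frac{rL}{\phi^2}\Big)\|\Delta\|_N^2. \tag{D.5}$$
Bound the right side of the first inequality in (D.1) by Lemma D.2. Then insert (D.5) and the $\ell_1$ bound in (D.1). If $\|\Delta\|_N>0$, dividing by it and squaring gives
$$\|\Delta\|_N^2\le Cr\ell\Big(1+A_+\frac{rL}{\phi^2}\Big)+C\Big(r+\frac{r\tau}{\phi^2}\Big)\le C\Big(\psi_3+A_+\frac{r^2L^2}{\phi^2}\Big).$$
Together with $\|\Delta\|_N=O_P(1)$, this proves Theorem 2.2 under (O2). Inequality (D.5) then gives the upper bound in Theorem 3.1. □

### D.5. Theorem 2.2 under (O3)

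If $\phi\ge r^{1/3}$, then $A_+r^2L^2/\phi^2\le r^{4/3}L^4=o(r)$, and Section D.4 gives the result. Otherwise $\psi_3\ge rL/6$, so it suffices to show that $\|\Delta\|_N^2=O_P(rL)$.

Let $M^2=2L$, $\bar\epsilon_i=\epsilon_i1\{|\epsilon_i|\le M\}$ and $\xi_i=\bar\epsilon_i-\mathrm E(\bar\epsilon_i\mid x_i)$. By (O3), $\epsilon_i-\xi_i$ is the conditionally centered version of $\epsilon_i-\bar\epsilon_i$. As in Section D.1, $\mathrm E(\epsilon_i-\xi_i)^2\le4\tau$.

Given $X$, the $\xi_i$ are independent and centered, and each lies in an interval of length $2M$. Hoeffding's inequality gives $\mathbb P(w'\xi>t\mid X)\le e^{-t^2/(2M^2)}$ for every unit vector $w$.

At most $K^{2S}$ subspaces are spanned by $2S$ columns of $X$. The unit sphere of each has a $1/2$-net of at most $5^{2S}$ points. A union bound shows that the supremum of $w'\xi$ over all these spheres is $O_P(M\sqrt{S\log K})$. By (D.1),
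$$\|\Delta\|_N\le O_P(\sqrt{rL})+2\|\epsilon-\xi\|_2/\sqrt N=O_P(\sqrt{rL}).\qquad\square$$
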